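# Variance Reduction with Arbitrary Sampling Costs: Near-Optimal Methods and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity of finite-sum optimization is well understood when every component costs one unit. In distributed training, the price of a round depends on which clients take part, and it is rarely additive. Optimal methods are known only for particular cost models. We determine the optimal total price for every price list and every quadratic measure of similarity between clients. Let $\mathrm{err}(C)$ be the best worst-case error with which an average of $n$ numbers can be estimated at price $C$, and let $W$ be the price of computing it exactly. Up to logarithmic factors, a $\mu$-strongly monotone variational inequality costs $W+\sup_C C\,\mathrm{err}(C)/\mu$. The same formula, with $\mu=\varepsilon^2/\Delta$, holds for finding an $\varepsilon$-stationary point of a non-convex function with initial gap $\Delta$. Strongly convex minimization costs $W+\sup_C C\sqrt{\mathrm{err}(C)/\mu}$, up to a factor $\log(1/\varepsilon)$ and a subpolynomial factor in the condition number. The upper bounds are attained by three methods, LADDER1–3, which accept biased sampling rules. The lower bounds hold for all randomized methods in high dimension. For several simple cost models, the results improve polynomially on standard variance reduction.

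## 1 Introduction

### 1.1 Finite sums in machine learning

Empirical risk minimization, federated learning and adversarial training all lead to an equation $F(x)=0$, where $F$ is an average of $n$ operators held by different clients. Variance reduction solves it by combining rare exact evaluations of $F$ with frequent cheap estimates of differences $F(x)-F(y)$.

When each client costs one unit, the theory is tight. Under mean-square smoothness with condition number $\kappa$, strongly monotone variational inequalities (VIs) cost about $n+\sqrt n\,\kappa$ [1, 10]. Strongly convex minimization costs about $n+n^{3/4}\sqrt\kappa$ [2, 24], and non-convex minimization costs $n+\sqrt n\,L\Delta/\varepsilon^2$ [9, 16]. Tight results also exist for similar clients [17] and for monotone inclusions [26].

### 1.2 Rounds with different prices

In practice, clients may share a gateway, a multicast tree or a storage block. A synchronous round lasts as long as its slowest member. Secure aggregation reveals only a sum, and the server's own data can be used without communication. Moreover, some clients resemble each other more than others.

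The arbitrary sampling framework [12] gives upper bounds for a prescribed distribution over cohorts, but does not say which method is best. Other works fix one cost model, such as three types of client selection [13], messages along a graph [11, 19], or limited bandwidth [21]. Each lower bound uses a construction tailored to its model, and often covers only linear-span or zero-respecting methods [21, 26].

### 1.3 Menus and sampling rules

For $a\in\mathbb R^n$ write $F_a=\sum_v a_vF_v$. The target is $F=F_\pi$, usually with $\pi=\mathbf 1/n$.

A *menu* is a finite set of subspaces $E\subseteq\mathbb R^n$ with prices $c(E)\ge0$. Buying $E$ reveals $F_a(x)$ for all $a\in E$. Polling a cohort $S$ corresponds to $E=\mathbb R^S$, and seeing only its sum corresponds to $E=\mathrm{span}(\mathbf 1_S)$.

A *plan* is a subset of the menu. Its price is the sum of the prices of its items, and its span is the sum of their subspaces. Let $\mathcal A(C)$ be the union of the spans of all plans of price at most $C$. Let $W$ be the least $C$ with $\pi\in\mathcal A(C)$. We assume $0<W<\infty$.

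A positive definite matrix $M\in\mathbb R^{n\times n}$ describes smoothness and similarity. A *rule of price $C$ and error $\delta$* is a finitely supported random vector $a\in\mathcal A(C)$ such that
$$\mathbb E\langle a-\pi,g\rangle^2\le\delta^2\,g^\top Mg\qquad\text{for all }g\in\mathbb R^n.\tag{1}$$
Rules may be biased. The *error profile* $\mathrm{err}(C)$ is the infimum of the errors of rules of price $C$. It concerns only the estimation of a single number.

### 1.4 Towards optimal methods for arbitrary prices

A good rule clearly helps an optimization method. It is less clear how to combine rules of different prices, or whether adaptive polling and nonlinear estimators can do better. This leaves the following problem, which to our knowledge is open: *given a menu and a matrix $M$, what is the least total price of solving the problem?*

## 2 Summary of Contributions

Put
$$\Lambda_p=\sup_{C>0}\;C\left(\frac{\mathrm{err}(C)}{\mu}\right)^{p},\qquad \Gamma_p=W+\Lambda_p .$$

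> *For every menu and every $M$, the optimal price is $\Gamma_1$ for strongly monotone VIs and for non-convex minimization, up to logarithmic factors. For strongly convex minimization it is $\Gamma_{1/2}$, up to a factor $\kappa^{o(1)}\log(1/\varepsilon)$.*

### 2.1 Methods for arbitrary rules

Our methods use rules of geometrically decreasing error as black boxes. LADDER1 (Theorem 4.1) and LADDER2 (Theorem 4.2) have a single loop and store $O(\log\kappa)$ vectors. LADDER3 (Theorem 4.3) is recursive. Clients keep no state.

### 2.2 Lower bounds for all methods

The usual finite-sum lower bounds hide each link of a chain in a few components [10, 23]. A general menu may have no link that is invisible to most cheap plans. Theorem 5.1 instead builds the hard instance from a least favorable covariance for (1). For VIs and convex problems, the chain consists of tensor powers of one vector. Every purchase may reveal part of every link, and we bound how fast this partial information accumulates.

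### 2.3 New rates

Corollary 6.1 evaluates $\Gamma_p$ in three models; see Table 1 in Appendix A. For instance, let the clients form an $m\times m$ array, and let a round poll one row or one column. Treating rows as components gives $m+\sqrt m\,\kappa$ rounds for VIs. The optimal number is $\tilde\Theta(m+\kappa)$.

## 3 Problem Formulation and Assumptions

### 3.1 Problem formulation

We are given $F_1,\dots,F_n:\mathbb R^d\to\mathbb R^d$ and seek a zero of $F=F_\pi$. This is an unconstrained VI, and it includes minimization and saddle point problems.

A *method* is any randomized procedure that works in rounds. In each round it chooses a menu item $E$ and a finite list of points, and pays $c(E)$. It then receives $F_a(x)$ for all $a\in E$ and all listed $x$. If $F_v=\nabla f_v$, it also receives the values $f_a(x)=\sum_v a_vf_v(x)$. Finally it outputs a point $\hat x$. The total number of listed points is at most some number $Q$, which is arbitrary but independent of $d$.

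**Example 3.1 (Volume discount).** Any cohort $S$ can be polled at price $|S|^\alpha$, where $0<\alpha\le1$. Take $\pi=\mathbf 1/n$ and $M=I/(nL^2)$. The classical model is $\alpha=1$.

**Example 3.2 (Cohorts defined by attributes).** Clients are indexed by $[m]^b$. At price 1 we can poll all clients that have a chosen value of one attribute. Take $\pi$ and $M$ as above.

**Example 3.3 (Slowly varying data).** Each client costs 1, $\pi=\mathbf 1/n$, and neighbouring clients are similar:
$$g^\top Mg=\frac1{L^2}\Big(\frac1n\sum_v g_v^2+n\sum_{v<n}(g_{v+1}-g_v)^2\Big).$$

### 3.2 Assumptions

**Assumption 3.4 (Smoothness).** For all $x,y\in\mathbb R^d$,
$$\sum_{u,v}M_{uv}\langle F_u(x)-F_u(y),\,F_v(x)-F_v(y)\rangle\le\|x-y\|^2 .$$

We set $L=(\pi^\top M^{-1}\pi)^{1/2}$, which agrees with the examples. For $M=I/(nL^2)$ the assumption is ordinary mean-square smoothness.

**Assumption 3.5 (Problem class).** One of the following holds.

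- **(SM)** $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$.
- **(SC)** $F_v=\nabla f_v$, and $f=f_\pi$ is $\mu$-strongly convex.
- **(NC)** $F_v=\nabla f_v$, and $f=f_\pi$ satisfies $f(0)-\inf f\le\Delta$. Here we define $\mu=\varepsilon^2/\Delta$.

In cases (SM) and (SC), an *$\varepsilon$-solution* satisfies $\mathbb E\|\hat x-x^*\|^2\le\varepsilon\|x^*\|^2$, where $F(x^*)=0$ and $\varepsilon\le1/100$. In case (NC), it satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$.

Throughout, $\kappa=L/\mu\ge8$. Individual components need not be monotone or convex. Hidden constants are absolute unless stated otherwise.

## 4 LADDER

### 4.1 LADDER1: Handling Variational Inequalities

We first explain why standard variance reduction is not enough. It keeps one anchor, refreshed with probability $q$, and uses one unbiased rule of price $C$ and error $\delta$. The usual analyses [14, 16] give about $\kappa+\delta/(\mu\sqrt q)$ iterations, each of price $C+qW$. This uses only two points of the error profile, and can lose a polynomial factor.

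A natural remedy is to nest several anchors, as in [25]. Let $J=\lceil\log_2\kappa\rceil$ and $\delta_j=2^{-j}L$. For $0<j<J$ fix a rule of error $\delta_j$ and price $2^{j+1}\Gamma_1/\kappa$, which exists by Appendix B. Rule $0$ is $a=0$, and rule $J$ is $a=\pi$. Write
$$D_j(x,y)=F_a(x)-F_a(y),$$
where $a$ is drawn afresh from rule $j$ at every call.

The server keeps anchors $w_1,\dots,w_J$ and vectors
$$h_j=D_j(w_j,w_{j+1})\ \ (1\le j<J),\qquad h_J=F(w_J),\qquad H=h_1+\dots+h_J .$$
The operation $\mathrm{Move}(j,z)$ sets $w_j=z$. It then recomputes $h_j$ and, if $j\ge2$, also $h_{j-1}$.

The estimate $H$ is biased, because its errors persist while the iterate moves. In a VI, bias is multiplied by the distance to the solution, so even a small bias is harmful. We remove it with a randomized telescoping correction, in the manner of multilevel Monte Carlo [20]. The variance of the correction is absorbed by negative momentum towards all anchors. For a single anchor, this momentum and its Lyapunov analysis come from [1], and were used for compressed differences in [5].

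**Algorithm 1 (LADDER1).**

*Parameters:* $\gamma=1/(13L\sqrt J)$ and $\tau_j=2^{-j}/(2J)$.

*Initialization:* $z=w_1=\dots=w_J=0$, $h_j=0$ for $j<J$, and $h_J=F(0)$.

Repeat $K$ times:

1. Set $\bar z=z+\sum_j\tau_j(w_j-z)$ and $x=\bar z-\gamma H$.
2. Draw level $j\in\{1,\dots,J\}$ with probability $2^{-j}$. With probability $2^{-J}$ draw no level.
3. If no level is drawn, set $g=H$. Otherwise set $g=H+2^jG_j$, where
$$G_j=D_j(x,w_j)-D_{j-1}(x,w_{j-1})-h_{j-1},\qquad w_0:=x,\quad h_0:=0,$$
and then call $\mathrm{Move}(j,z)$.
4. Replace $z$ by $\bar z-\gamma g$.

Level $j$ has price $O(2^j\Gamma_1/\kappa)$ and is used with probability $2^{-j}$, so all levels receive the same budget.

**Theorem 4.1.** *Under Assumption 3.4 and (SM), LADDER1 satisfies*
$$\mathbb E\|z^K-x^*\|^2\le\tfrac32\Big(1-\frac1{20\kappa\sqrt J}\Big)^K\|x^*\|^2 .$$
*It finds an $\varepsilon$-solution at expected price $O(\Gamma_1\log^{3/2}\kappa\cdot\log\frac1\varepsilon)$.*

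The proof is in Appendix C.

### 4.2 LADDER2: Handling Non-Convex Problems

For stationary points, the analysis needs only the mean-square error of $H$. The correction and the momentum can therefore be dropped.

**Algorithm 2 (LADDER2).** Initialize the anchors as above, and set $x^0=0$. For $t=0,\dots,K-1$:

1. Set $x^{t+1}=x^t-H/(7JL)$.
2. Draw a level as in Algorithm 1. If level $j$ is drawn, call $\mathrm{Move}(j,x^{t+1})$.

Output a uniformly random point among $x^0,\dots,x^{K-1}$.

**Theorem 4.2.** *Under Assumption 3.4 and (NC), LADDER2 with $K=\lceil14J\kappa\rceil$ finds an $\varepsilon$-solution at expected price $O(\Gamma_1\log^2\kappa)$.*

The proof is in Appendix D.

### 4.3 LADDER3: Handling Strongly Convex Problems

Now a rule of error $\delta$ should be used only about $\sqrt{\delta/\mu}$ times. We achieve this by nesting accelerated proximal point methods, as in Catalyst [18] and gradient sliding [15]. For $\lambda\ge\mu$, let $X_\lambda(y,h)$ be the minimizer of the $\lambda$-strongly convex function
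$$\phi_{\lambda,y,h}(x)=f(x)+\langle h-\nabla f(y),x\rangle+\tfrac{\lambda-\mu}2\|x-y\|^2 .$$
Its gradient involves $f$ only through the difference $\nabla f(x)-\nabla f(y)$.

**Algorithm 3 (LADDER3).**

*Parameters:* $r=\exp\sqrt{\ln\kappa\,\ln\ln\kappa}$, $\ \zeta=1/(32r^2)$ and $k=\lceil4r\ln(4r/\zeta)\rceil$.

The procedure $\mathrm{Solve}(\lambda,y,h)$ returns $y-h/\lambda$ if $\lambda\ge L/\zeta$. Otherwise it sets $x=z=y$, repeats the following steps $k$ times, and returns $x$.

1. Set $y'=(rx+z)/(r+1)$.
2. Draw $a$ from a rule of error $\zeta^2r^2\lambda$. Set $h'=F_a(y')-F_a(y)+h+(\lambda-\mu)(y'-y)$.
3. Set $x'=\mathrm{Solve}(r^2\lambda,y',h')$, and replace $(x,z)$ by $(x',\,x+r(x'-x))$.

The main loop starts at $y=0$ and repeats $y\leftarrow\mathrm{Solve}(\mu,y,F(y))$.

**Theorem 4.3.** *Under Assumption 3.4 and (SC), LADDER3 finds an $\varepsilon$-solution at price*
$$\Gamma_{1/2}\cdot\exp\!\big(O(\sqrt{\log\kappa\,\log\log\kappa})\big)\cdot\log\tfrac1\varepsilon .$$

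The proof is in Appendix E.

## 5 Optimality of LADDER

**Theorem 5.1.** *Fix a menu, $M$, $\pi$, the parameters of Assumption 3.5, and any $Q$. There is a dimension $d$ such that every method that finds an $\varepsilon$-solution of every admissible instance on $\mathbb R^d$ has, on some instance, expected price*

- *$\Omega(W+\Lambda_1\log\frac1\varepsilon)$ in case (SM);*
- *$\Omega(W+\Lambda_{1/2}\log\frac1\varepsilon)$ in case (SC);*
- *$\Omega(W+\Lambda_1)$ in case (NC).*

*In the first two cases, the operators $F_v$ can be taken affine.*

The proof is in Appendix F. Thus adaptive polling and nonlinear estimators save at most the factors that separate this theorem from Section 4.

## 6 Applications

**Corollary 6.1.** *Let $(W,\beta)$ be $(n^\alpha,\frac1{2\alpha})$ in Example 3.1, $(m,\frac b2)$ in Example 3.2, and $(n,\frac32)$ in Example 3.3. For $p\in\{\frac12,1\}$,*
$$\Gamma_p=\Theta\big(W+W^{(1-p\beta)_+}\,\kappa^p\big),$$
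*with constants depending only on $\alpha$ or $b$.*

The proof is in Appendix G. Here $\beta$ is the exponent in the bound $\mathrm{err}(C)=O(LC^{-\beta})$. The number of clients disappears from the $\kappa$-dependent term exactly when $\beta\ge1$ for VIs and non-convex problems, and when $\beta\ge2$ for convex minimization. The classical model has $\beta=\frac12$.

## 7 Conclusion

The price of finite-sum optimization is determined by the error profile of a scalar estimation problem. This holds for every price list and every quadratic similarity structure.

Some gaps remain. The bounds differ by logarithmic factors in cases (SM) and (NC), and by a subpolynomial factor in case (SC). We do not know whether the latter can be made polylogarithmic. We count only the price of information, and finding good rules for a complicated menu may be computationally hard. Our hard instances have very large dimension, and better rates are possible in low dimension or when every component is convex.

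# APPENDIX

## A Table of Results

**Table 1.** Total price, omitting logarithmic factors and, in the last column, the factor $\kappa^{o(1)}$. The second column is the one-anchor bound from Section 4.1, optimized over $q$ and the rules of Appendix G. It equals $W+W^{1/(1+2\beta)}\kappa$.

| Model | (SM), (NC): one anchor | (SM), (NC): optimal | (SC): optimal |
|---|---|---|---|
| Any menu | – | $\Gamma_1$ | $\Gamma_{1/2}$ |
| Unit prices (known) | $n+\sqrt n\,\kappa$ | $n+\sqrt n\,\kappa$ | $n+n^{3/4}\sqrt\kappa$ |
| Example 3.1 | $n^\alpha+n^{\alpha^2/(1+\alpha)}\kappa$ | $n^\alpha+n^{(\alpha-1/2)_+}\kappa$ | $n^\alpha+n^{(\alpha-1/4)_+}\sqrt\kappa$ |
| Example 3.2, $b\ge2$ | $m+m^{1/(b+1)}\kappa$ | $m+\kappa$ | $m+m^{(1-b/4)_+}\sqrt\kappa$ |
| Example 3.3 | $n+n^{1/4}\kappa$ | $n+\kappa$ | $n+n^{1/4}\sqrt\kappa$ |

## B Basic Facts

We write $\|\xi\|_{L^2}=(\mathbb E\|\xi\|^2)^{1/2}$.

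**Differences.** Let $a$ be a rule of error $\delta$. Apply (1) to each coordinate of $(F_v(x)-F_v(y))_v$, sum over coordinates, and use Assumption 3.4. This gives
$$\|F_a(x)-F_a(y)-(F(x)-F(y))\|_{L^2}\le\delta\|x-y\|.\tag{2}$$
The rule $a=0$ has error $L$. Hence $F$ is $L$-Lipschitz and $\mathrm{err}(C)\le L$.

**Prices.** For every $\delta>0$, there is a rule of error $\delta$ and price
$$C=\Gamma_p\,(2\mu/\delta)^p.\tag{3}$$
Indeed, $C(\mathrm{err}(C)/\mu)^p\le\Gamma_p$ gives $\mathrm{err}(C)\le\delta/2$. All our methods use these rules. A difference costs the same as one evaluation, since both points can be listed in the same rounds.

**Positivity.** If $C<W$, then $\mathcal A(C)$ is a finite union of subspaces that miss $\pi$. So $\mathbb E\|a-\pi\|^2$ is bounded away from zero over all rules of price $C$, and $\mathrm{err}(C)>0$. If $C\ge W$, then $\mathrm{err}(C)=0$.

**Stored differences.** In Algorithms 1 and 2, let $w_0=x$ be the current point and $h_0=0$. At every iteration, before the level is drawn,
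$$\|h_j-(F(w_j)-F(w_{j+1}))\|_{L^2}\le\delta_j\|w_j-w_{j+1}\|_{L^2}\qquad(0\le j<J).\tag{4}$$
For $j=0$ this is Lipschitz continuity. For $j\ge1$ we use induction on the iteration. Condition on the drawn level, which is independent of the current state. Either $(h_j,w_j,w_{j+1})$ is unchanged, or $h_j$ is drawn after both anchors have been set and (2) applies. In both cases the squared inequality holds conditionally.

**Price of an iteration.** Rule $J$ has price $W\le2^J\Gamma_1/\kappa$. Level $j$ makes at most four calls, to rules $j$ and $j-1$. So an iteration of Algorithm 1 or 2 has expected price
$$\sum_{j=1}^J2^{-j}\cdot O(2^j\Gamma_1/\kappa)=O(J\,\Gamma_1/\kappa).\tag{5}$$

## C Proof of the Convergence of LADDER1

Fix an iteration, and put $r_j=\|x-w_j\|_{L^2}$, so that $r_0=0$.

**Mean of $g$.** Given the current state, the expectations of the $G_j$ telescope:
$$\sum_{j=1}^J\mathbb E\,G_j=F(x)-F(w_J)-\sum_{j<J}h_j=F(x)-H .$$
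Thus $g$ has conditional mean $F(x)$, even though the rules are biased.

**Variance of $g$.** If the three terms of $G_j$ are replaced by the exact differences that they estimate, they cancel. Therefore (2) and (4) give
$$\|G_j\|_{L^2}\le\delta_jr_j+\delta_{j-1}r_{j-1}+\delta_{j-1}(r_{j-1}+r_j)=3\delta_jr_j+2\delta_{j-1}r_{j-1}.$$
By Cauchy–Schwarz,
$$\mathbb E\|g-H\|^2=\sum_j2^j\|G_j\|_{L^2}^2\le13\sum_j(2^j+2^{j+1})\delta_j^2r_j^2=78JL^2\sum_j\tau_jr_j^2.\tag{6}$$

**One step.** Let $z^+=\bar z-\gamma g$ and $\tau=\sum_j\tau_j\le\frac12$. The map $v\mapsto\|v-x^*\|^2-\|v-x\|^2$ is affine, with gradient $2(x-x^*)$. Evaluate it at $z^+$ and use $z^+-x=-\gamma(g-H)$:
$$\begin{aligned}\|z^+-x^*\|^2={}&(1-\tau)\big(\|z-x^*\|^2-\|z-x\|^2\big)+\sum_j\tau_j\big(\|w_j-x^*\|^2-\|w_j-x\|^2\big)\\&-2\gamma\langle g,x-x^*\rangle+\gamma^2\|g-H\|^2 .\end{aligned}$$

Define
$$\Psi=\|z-x^*\|^2+\frac1{2J}\sum_{j=1}^J\|w_j-x^*\|^2 .$$
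Anchor $j$ moves to $z$ with probability $2^{-j}$. So the expected change of its term in $\Psi$ is $\tau_j(\|z-x^*\|^2-\|w_j-x^*\|^2)$. Add these changes to the identity above. Using strong monotonicity, (6) and $78JL^2\gamma^2\le\frac12$, we obtain
$$\mathbb E\Psi^+\le\mathbb E\Big[\Psi-2\gamma\mu\|x-x^*\|^2-\tfrac12\|z-x\|^2-\tfrac12\sum_j\tau_j\|w_j-x\|^2\Big].$$
On the other hand,
$$\Psi\le3\|x-x^*\|^2+2\|z-x\|^2+\frac1J\sum_j\|w_j-x\|^2 .$$
Let $\rho=1/(20\kappa\sqrt J)$. Then $3\rho\le2\gamma\mu$ and $2\rho\le\frac12$. Also $\rho/J\le\tau_j/2$, because $2^J\le2\kappa$. Hence $\mathbb E\Psi^+\le(1-\rho)\mathbb E\Psi$.

Initially $\Psi=\frac32\|x^*\|^2$, which proves the rate. Initialization costs $W$, and (5) applied to $O(\kappa\sqrt J\log\frac1\varepsilon)$ iterations gives the price. ∎

## D Proof of the Convergence of LADDER2

Let $r_j^t=\|x^t-w_j^t\|_{L^2}$, $\ v^t=\|x^{t+1}-x^t\|_{L^2}$ and $\eta^t=\|H^t-\nabla f(x^t)\|_{L^2}$. Summing (4) over $j$ gives
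$$\eta^t\le\sum_{j<J}\delta_j(r_j^t+r_{j+1}^t)\le3\sum_{j=1}^J\delta_jr_j^t .$$
Anchor $j$ moves to $x^{t+1}$ with probability $2^{-j}$, so
$$r_j^{t+1}\le\sqrt{1-2^{-j}}\,(r_j^t+v^t)\le(1-2^{-j-1})r_j^t+v^t,\qquad r_j^0=0 .$$
Take Euclidean norms over $t=0,\dots,K-1$. We get $\|r_j\|\le2^{j+1}\|v\|$, and hence $\|\eta\|\le6JL\|v\|$.

Let $\gamma=1/(7JL)$. As in [16], $L$-smoothness gives
$$\mathbb Ef(x^{t+1})\le\mathbb Ef(x^t)-\frac\gamma2\mathbb E\|\nabla f(x^t)\|^2-\Big(\frac1{2\gamma}-\frac L2\Big)(v^t)^2+\frac\gamma2(\eta^t)^2 .$$
Sum over $t$. The last two terms have a nonpositive total, since $\frac1{2\gamma}-\frac L2\ge3JL\ge\frac\gamma2(6JL)^2$. Therefore
$$\mathbb E\|\nabla f(\hat x)\|^2\le14JL\Delta/K\le\varepsilon^2 .$$
By (5), the expected price is $W+O(KJ\Gamma_1/\kappa)=O(J^2\Gamma_1)$. ∎

## E Proof of the Convergence of LADDER3

We use the standard potential for Nesterov's method with constant momentum [3, Chapter 4]. Let $\Phi$ be $\nu$-strongly convex and $r^2\nu$-smooth, with minimizer $X$. For any $x,z$, put
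$$y'=\frac{rx+z}{r+1},\qquad x'=y'-\frac{\nabla\Phi(y')}{r^2\nu},\qquad z'=x+r(x'-x).$$
Then the potential
$$V(x,z)^2=\tfrac2\nu\big(\Phi(x)-\Phi(X)\big)+\|z-X\|^2$$
satisfies $V(x',z')^2\le(1-\frac1r)V(x,z)^2$.

**Claim.** For $X=X_\lambda(y,h)$,
$$\|\mathrm{Solve}(\lambda,y,h)-X\|_{L^2}\le\zeta\|y-X\| .$$

We prove this by induction on the depth of the recursion.

**Base case.** Let $\lambda\ge L/\zeta$. The optimality condition for $X$ reads
$$\lambda(y-h/\lambda-X)=\nabla f(X)-\nabla f(y)-\mu(X-y).$$
The right side has norm at most $L\|X-y\|$, which gives the claim.

**Error of one proximal step.** Let $\phi=\phi_{\lambda,y,h}$, $\lambda'=r^2\lambda$ and $d_0=\|y-X\|$. Consider the Moreau envelope
$$\Phi(y')=\min_x\Big[\phi(x)+\tfrac{\lambda'-\lambda}2\|x-y'\|^2\Big],$$
and let $P(y')$ attain the minimum. The envelope has minimizer $X$. It is $(\lambda'-\lambda)$-smooth and $\nu$-strongly convex with $\nu=(\lambda'-\lambda)/r^2$. Its gradient step is $P$, so $\|y'-P(y')\|\le\|y'-X\|$.

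Comparing gradients shows that $P(y')=X_{\lambda'}(y',\nabla\phi(y'))$. The map $X_{\lambda'}(y',\cdot)$ is $1/\lambda'$-Lipschitz by strong convexity. Conditionally on $y'$, inequality (2) therefore gives
$$\|X_{\lambda'}(y',h')-P(y')\|_{L^2}\le\zeta^2\|y'-y\| .$$
Adding the error of the recursive call, we get
$$\|x'-P(y')\|_{L^2}\le\zeta\|y'-X\|+2\zeta^2\|y'-y\|\le2\zeta\|y'-X\|+2\zeta^2d_0 .$$

**Accumulation of errors.** The function $(\frac2\nu(\Phi-\Phi(X)))^{1/2}$ is $r$-Lipschitz, because $\|\nabla\Phi\|^2\le2r^2\nu(\Phi-\Phi(X))$. An error $\xi$ in $x'$ causes an error $r\xi$ in $z'$, so it changes $V$ by at most $2r\|\xi\|$. Moreover, $x$, $z$ and $y'$ all lie within distance $V(x,z)$ of $X$.

Let $V_i$ be the $L^2$ norm of $V$ after $i$ steps. Then
$$V_{i+1}\le\Big(1-\frac1{2r}+4r\zeta\Big)V_i+4r\zeta^2d_0\le\Big(1-\frac1{4r}\Big)V_i+4r\zeta^2d_0 .$$
Since $V_0\le2rd_0$,
$$V_k\le2r\exp(-k/4r)\,d_0+16r^2\zeta^2d_0\le\zeta d_0 .$$
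This proves the claim.

**Price.** At depth $i$ we have $\lambda=r^{2i}\mu$, and step 2 is executed $k^{i+1}$ times. By (3), each execution costs at most $46\,r^{1-i}\Gamma_{1/2}$. The recursion has depth $I=O(1+\ln\kappa/\ln r)$, and $k/r=O(\ln r)$. So one pass of the main loop costs at most
$$W+46r^2\,\Gamma_{1/2}\sum_{i=1}^I(k/r)^i\le\Gamma_{1/2}\exp\!\big(O(\sqrt{\ln\kappa\,\ln\ln\kappa})\big).$$
Since $X_\mu(y,F(y))=x^*$, each pass multiplies $\mathbb E\|y-x^*\|^2$ by at most $\zeta^2$. ∎

## F Proof of the Lower Bounds

Replace the family $(F_v)$ by $M^{1/2}(F_v)$, and every weight vector $a$ by $M^{-1/2}a$. This preserves the model and the error profile. So we may assume $M=I$ and $\|\pi\|=L$.

Put $\chi(a)=\langle a,\pi\rangle/L^2$. Then $\chi(\pi)=1$ and $\sum_v\chi(\mathbf e_v)^2=L^{-2}$, where $\mathbf e_v$ are the standard basis vectors.

### F.1 A least favorable covariance

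Passing from randomized rules to a prior is classical [4]. We also need the prior to leave a constant fraction of the target unexplained by every cheap plan.

**Lemma F.1.** *Let $0<C<W$ and $\sigma=\mathrm{err}(C)$. There are a matrix $R\in\mathbb R^{n\times n}$ and a unit vector $u$ such that*
$$\|R\|_F\le1,\qquad R\pi=\sigma u,\qquad\|R(\pi-a)\|^2\ge\sigma^2/2\quad\text{for all }a\in\mathcal A(C).$$

*Proof.* Let $\mathcal X$ be the convex hull of the matrices $(a-\pi)(a-\pi)^\top$ with $a\in\mathcal A(C)$. By definition,
$$\sigma^2=\inf_{X\in\mathcal X}\ \max_{\Sigma\succeq0,\ \mathrm{tr}\,\Sigma=1}\mathrm{tr}(\Sigma X).$$
Both sets are convex and the second is compact. By the minimax theorem, some $R_0=\Sigma^{1/2}$ satisfies $\|R_0\|_F=1$ and $\|R_0(\pi-a)\|\ge\sigma$ on $\mathcal A(C)$. Taking $a=0$ gives $R_0\pi=\sigma_0u$ with $\sigma_0\ge\sigma$ and $\|u\|=1$.

Set $R=(I-(1-\sigma/\sigma_0)uu^\top)R_0$. The first two properties follow.

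For the third, write $R_0a=\theta\sigma_0u+w$ with $w\perp u$. The set $\mathcal A(C)$ is closed under scaling. If $\theta\ne0$, applying the bound to $a/\theta$ gives $\|w\|\ge|\theta|\sigma$, and this is trivial for $\theta=0$. Hence
$$\|R(\pi-a)\|^2=(1-\theta)^2\sigma^2+\|w\|^2\ge\big((1-\theta)^2+\theta^2\big)\sigma^2\ge\sigma^2/2.\qquad∎$$

### F.2 From span methods to all methods

Consider an affine instance $F_a(x)=A_ax-b_a$ on a Euclidean space $\mathcal H$, with solution $x^*$. For a sequence of menu items $E_1,\dots,E_k$, define
$$\mathcal K_0=\{0\},\qquad\mathcal K_i=\mathcal K_{i-1}+\mathrm{span}\{A_ax,\ b_a:\ a\in E_i,\ x\in\mathcal K_{i-1}\}.$$
The next lemma uses random rotations; see [7, 23] for related reductions.

**Lemma F.2.** *Suppose $\mathrm{dist}(x^*,\mathcal K_k)^2\ge\eta\|x^*\|^2$ for every sequence of total price at most $B$. Let $N=4(Q+1)\dim\mathcal H$. On $\mathcal H\otimes\mathbb R^N$, consider the instances $x\mapsto O\tilde F_a(O^\top x)$, where $O$ is orthogonal and*
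$$\tilde F_a(x)=(A_a\otimes I)x-b_a\otimes\mathbf e_1 .$$
*A method with expected price at most $B/2$ on all these instances has expected squared error at least $\frac\eta4\|x^*\|^2$ on one of them.*

These instances inherit Assumptions 3.4 and 3.5, and their solutions have norm $\|x^*\|$.

*Proof.* Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_{Q+1}\in\mathcal H\otimes\mathbb R^N$. We sample a uniformly random $O$ gradually during the run, keeping a subspace $\mathcal U$ on which $O$ is already defined. Given the past, $O$ is a uniformly random isometry from $\mathcal U^\perp$ to $(O\mathcal U)^\perp$.

Suppose the method names a point outside $O\mathcal U$, as a query or as its output. The preimage of its normalized component orthogonal to $O\mathcal U$ is uniform on the unit sphere of $\mathcal U^\perp$. We generate it by projecting an unused $\xi_l$ onto $\mathcal U^\perp$ and normalizing. This adds $\xi_l$ to $\mathcal U$.

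After all points of a round are treated, we add the answers $\tilde F_a(O^\top x)$ to $\mathcal U$ and sample their images. Function values depend only on $O^\top x$, so they expose nothing further.

View each $\xi_l$ as a matrix with $\dim\mathcal H$ rows in $\mathbb R^N$. Let $y$ be the projection of $\mathbf e_1$ onto the orthogonal complement of all these rows. Rotation invariance gives $\mathbb E\|y\|^2\ge\frac34$. The map $\mathcal T=I\otimes y^\top$ has norm $\|y\|$, vanishes on every $\xi_l$, and satisfies
$$\mathcal T\tilde F_a(x)=A_a\mathcal Tx-\|y\|^2b_a .$$
By induction, $\mathcal T\mathcal U\subseteq\mathcal K_i$ after round $i$. In particular, $\mathcal TO^\top\hat x\in\mathcal K_k$. Since $\mathcal T(x^*\otimes\mathbf e_1)=\|y\|^2x^*$, every run of price at most $B$ has
$$\|O^\top\hat x-x^*\otimes\mathbf e_1\|^2\ge\|y\|^2\,\eta\|x^*\|^2 .$$
By Markov's inequality, such runs have probability at least $\frac12$. As $\|y\|\le1$, the expectation of $\|y\|^2$ restricted to these runs is at least $\frac14$. ∎

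### F.3 The term $W$

Apply Lemma F.1 with $C=W/2$, and take $F_a(x)=L\chi(a)x-\theta Ra$ on $\mathbb R^n$, with $\theta>0$. This is a gradient instance that satisfies Assumption 3.4, and $F(x)=L(x-x^*)$ with $x^*=\theta R\pi/L$.

For a sequence of price at most $W/2$, we have $\mathcal K_k\subseteq R(E_1+\dots+E_k)$. So Lemma F.2 applies with $\eta=\frac12$. A method of expected price at most $W/4$ therefore has expected squared error at least $\|x^*\|^2/8$ on some instance.

This is not an $\varepsilon$-solution in cases (SM) and (SC). In case (NC), choose $\theta$ so that $L\|x^*\|^2/2=\Delta$. Then $\mathbb E\|\nabla f(\hat x)\|^2\ge L\Delta/4\ge2\varepsilon^2$. In all cases, the worst-case expected price exceeds $W/4$.

### F.4 Budgets and blocks

Let $p=\frac12$ in case (SC), and $p=1$ otherwise. Choose $C<W$ such that $\sigma=\mathrm{err}(C)$ satisfies $C(\sigma/\mu)^p\ge\Lambda_p/2$. Take $R$ and $u$ from Lemma F.1. Define
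$$B=\frac C{96}\Big(\frac\sigma\mu\Big)^p\ln\frac1{48\varepsilon}\quad\text{in cases (SM), (SC)},\qquad B=c_0\,\frac{C\sigma}\mu\quad\text{in case (NC)},$$
where $c_0>0$ is a small absolute constant.

If $B<W$, Section F.3 already proves the theorem. So assume $B\ge W>C$. It suffices to show that expected price $B/2$ is not enough.

Split any sequence of purchases into consecutive *blocks*. An item joins the current block if the block's price stays at most $C$, and otherwise starts a new block. Each block is either *cheap*, with price at most $C$, or a single item of larger price. Any two consecutive blocks together cost more than $C$. Hence a sequence of price at most $B$ has at most
$$\ell=\lfloor2B/C\rfloor+1\le3B/C$$
blocks.

### F.5 Strongly monotone and strongly convex cases

**The instance.** Let $T=4\ell$ and
$$\mathcal H=\bigoplus_{t=0}^{2T-1}(\mathbb R^n)^{\otimes t}.$$
We call $t$ the degree, and write $\Omega$ for the unit vector of degree $0$. For $\xi\in\mathbb R^n$, let $S_\xi x=x\otimes\xi$, with $S_\xi=0$ in the top degree. These are the creation operators of a truncated Fock space [22]. We have $\|S_\xi\|\le\|\xi\|$, and $S_\xi^\top$ contracts the last factor with $\xi$.

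Below, upper signs refer to (SM) and lower signs to (SC). Let $s=\sigma/8$. Put $y_0=\mu$ in case (SM), and $y_0=\mu+2s$ in case (SC). Define $q\in(0,1)$ by $s(q^{-1}\mp q)=y_0$. The inequalities $\sinh x\ge x$ and $\cosh x\ge1+x^2/2$ give
$$\ln(1/q)\le4(\mu/\sigma)^p.\tag{7}$$
Let $Y$ multiply the top degree by $s/q$, and all other degrees by $y_0$. Set
$$A_a=\chi(a)Y+\tfrac18\big(\pm S_{Ra}^\top-S_{Ra}\big),\qquad b_a=\chi(a)\,\frac sq\,\Omega .$$

Since $\|Y\|\le\mu+2s$,
$$\Big(\sum_v\|A_{\mathbf e_v}x\|^2\Big)^{1/2}\le\Big(\frac{\mu+2s}L+\frac{\|R\|_F}4\Big)\|x\|\le\|x\| ,$$
so Assumption 3.4 holds.

Next, $A_\pi=Y+s(\pm S_u^\top-S_u)$. In case (SM), $Y\succeq\mu I$ and the other term is skew-symmetric. In case (SC), every $A_a$ is symmetric. Writing $x_t$ for the degree-$t$ part of $x$,
$$2\langle x,S_ux\rangle\le\sum_{t<2T-1}\big(\|x_t\|^2+\|x_{t+1}\|^2\big).$$
Together with $s/q=\mu+2s-sq\ge\mu+s$, this gives $A_\pi\succeq\mu I$. In both cases, substitution shows that
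$$x^*=\sum_{t<2T}q^t\,u^{\otimes t}.$$

**Reachable tensors.** Fix purchases $E_1,\dots,E_k$ of total price at most $B$. Let $\mathcal W_i$ be spanned by $\Omega$ and all tensors
$$Ra_1\otimes\dots\otimes Ra_t,\qquad a_l\in E_{i_l},\quad i_1<\dots<i_t\le i,\quad t<2T.\tag{8}$$
This space is invariant under $Y$ and every $S_\xi^\top$. Also $S_{Ra}\mathcal W_{i-1}\subseteq\mathcal W_i$ for $a\in E_i$. Hence $\mathcal K_k\subseteq\mathcal W_k$.

**Claim.** If $T\le t<2T$, then $\mathrm{dist}(u^{\otimes t},\mathcal W_k)^2\ge\frac13$.

For a cheap block $j$, let $P_j$ be the orthogonal projector onto the image under $R$ of the block's span. For all other $j\ge1$, let $P_j=0$. Lemma F.1 gives $\|(I-P_j)u\|^2\ge\frac12$ for every $j$.

For $\omega\in\{0,1\}^t$, put $j_l=1+\omega_1+\dots+\omega_{l-1}$ and
$$\Pi_\omega=\bigotimes_{l=1}^t\big[(1-\omega_l)P_{j_l}+\omega_l(I-P_{j_l})\big].$$
In words, we test the factors one at a time against the current block, and pass to the next block after each failure.

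The $\Pi_\omega$ are orthogonal projectors. Two distinct ones are mutually orthogonal, as one sees at the first position where their strings differ. Summing over $\omega_t,\dots,\omega_1$ in turn shows that they add up to the identity.

Suppose $\Pi_\omega$ does not vanish on the tensor (8). Let $n_l$ be the number of the block containing purchase $i_l$. We show by induction that $j_l\le n_l$. This holds for $l=1$. For the inductive step there are three cases.

- If $j_l<n_l$, then $j_{l+1}\le n_l\le n_{l+1}$.
- If $j_l=n_l$ and this block is cheap, then $(I-P_{j_l})Ra_l=0$. So $\omega_l=0$ and $j_{l+1}=n_l\le n_{l+1}$.
- If $j_l=n_l$ and this block is not cheap, it is a single item. So $n_{l+1}\ge n_l+1\ge j_{l+1}$.

It follows that $|\omega|=\sum_l\omega_l\le j_t\le\ell$. Thus the projector $\sum_{|\omega|>\ell}\Pi_\omega$ vanishes on the degree-$t$ part of $\mathcal W_k$.

The numbers $\|\Pi_\omega u^{\otimes t}\|^2$ form a probability distribution on strings. Under it, each $\omega_l$ equals $1$ with conditional probability at least $\frac12$. So the expected number of zeros is at most $t/2$. Since $\ell\le t/4$, Markov's inequality gives $\Pr(|\omega|\le\ell)\le\frac23$. This proves the claim.

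**Conclusion.** The space $\mathcal W_k$ is the direct sum of its parts of each degree. Therefore
$$\mathrm{dist}(x^*,\mathcal K_k)^2\ge\frac13\sum_{t=T}^{2T-1}q^{2t}\ge\frac{q^{2T}}6\|x^*\|^2\ge8\varepsilon\|x^*\|^2 .$$
The last step uses (7), $T\le12B/C$ and the definition of $B$. By Lemma F.2, a method of expected price at most $B/2$ has relative squared error at least $2\varepsilon$ on some instance. ∎

### F.6 Non-convex case

We use a gated chain with a soft projection, as in [6]. Each hidden direction is spread over the components by $R$; compare the dense hiding of [8].

**The instance.** Let $T=\ell+1\le4B/C$ and $x=(x_1,\dots,x_T)$, with $x_j\in\mathbb R^N$. Let $U_1,\dots,U_T:\mathbb R^n\to\mathbb R^N$ be independent uniformly random isometries. Put
$$\bar x_j=\frac{x_j}{\sqrt{1+\|x_j\|^2}},\qquad t_j=\langle U_ju,\bar x_j\rangle,\qquad t_0=1 .$$
Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0.8]$ and $1$ on $[0.9,\infty)$. With $\lambda=10^{-5}$, define
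$$\varphi_a(x)=\sum_{j=1}^T\Big[\sigma\chi(a)\Big(\frac\lambda2\|x_j\|^2-\psi(t_{j-1})\Big)-\psi(t_{j-1})\langle U_jRa,\bar x_j\rangle\Big].$$

The map $x_j\mapsto\bar x_j$ and its first two derivatives are bounded independently of $N$. Each summand involves only $x_{j-1}$ and $x_j$. Hence $\nabla\varphi_a$ is $c_1(\sigma|\chi(a)|+\|Ra\|)$-Lipschitz for an absolute constant $c_1$. Since $\sigma\le L$ and $\|R\|_F\le1$, the functions $\varphi_a/(2c_1)$ satisfy Assumption 3.4.

The target is
$$\varphi_\pi=\sigma\sum_j\big[\tfrac\lambda2\|x_j\|^2-\psi(t_{j-1})(1+t_j)\big],$$
so $\varphi_\pi(0)-\inf\varphi_\pi\le2\sigma T$.

**Large gradients.** We show that $t_T<0.9$ implies $\|\nabla\varphi_\pi(x)\|\ge\lambda\sigma$.

Take the first $j$ with $t_j<0.9$. Write $t=t_j$, $v=U_ju$, $\bar x=\bar x_j$ and $h=\sqrt{1+\|x_j\|^2}$, so that $\|\bar x\|^2=1-h^{-2}$. Since $\psi(t_{j-1})=1$ and $\psi'\ge0$, there is $\vartheta\ge1$ with
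$$G:=\sigma^{-1}\nabla_{x_j}\varphi_\pi=\lambda h\bar x-\frac\vartheta h(v-t\bar x).$$

- If $h\le10$, then $1-t^2\ge h^{-2}$ gives $\langle G,v\rangle\le10\lambda-10^{-3}\le-\lambda$.
- If $h>10$ and $t\le0$, then $\langle G,\bar x\rangle=\lambda h\|\bar x\|^2-\vartheta t/h^3\ge9\lambda$.
- If $h>10$ and $0<t<0.9$, then $\langle v-t\bar x,\bar x-v/2\rangle=t/h^2-(1-t^2)/2<0$. Hence $\langle G,\bar x-v/2\rangle\ge\lambda h(\|\bar x\|^2-t/2)\ge5\lambda$.

In each case $\|G\|\ge\lambda$.

**Slow progress.** Consider a modified oracle that, during block $j$, replaces $\psi(t_i)$ by $0$ for all $i\ge j$. Its answers depend only on $U_1,\dots,U_{j-1}$ and on the vectors $U_jRa$ for purchased $a$. Stop the run before its price exceeds $B$, and treat the output as a query in a new block. All block numbers are then at most $T$.

Consider a query in block $j$ of the modified run. Reveal $U_1,\dots,U_{j-1}$, and reveal $U_j$ on the image $\mathcal V$ under $R$ of the span of the block's earlier purchases. These data and the method's randomness determine the query.

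The earlier purchases in the block cost at most $C$. By Lemma F.1, the projection of $u$ onto $\mathcal V$ has norm at most $1/\sqrt2<0.71$. Conditionally on the revealed data, $U_j$ maps the rest of $u$ in a uniformly random direction orthogonal to $U_j\mathcal V$. So $t_j$ is at most $0.71$ plus a term of second moment at most $1/(N-n)$. For $i>j$, the isometry $U_i$ is independent of the query, and $\mathbb E\,t_i^2\le1/N$.

Take $N$ large in terms of $n$, $Q$ and $T$. By Chebyshev's inequality and a union bound, the following event has probability at least $\frac34$: every query in every block $j$ has $t_i<0.8$ for all $i\ge j$. On this event the modified and true oracles give the same answers, so the two runs coincide.

A method of expected price at most $B/2$ finishes within budget $B$ with probability at least $\frac12$. Therefore, with probability at least $\frac14$, its output has $t_T<0.8$.

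**Scaling.** Set $f_a(x)=\frac{\theta^2}{2c_1}\varphi_a(x/\theta)$, with $\theta=6c_1\varepsilon/(\lambda\sigma)$. This preserves Assumption 3.4 and the progress argument. The gradient bound becomes $3\varepsilon$. The initial gap is at most
$$\frac{\theta^2\sigma T}{c_1}=\frac{36c_1\varepsilon^2T}{\lambda^2\sigma}\le\frac{144c_1c_0}{\lambda^2}\,\Delta ,$$
which equals $\Delta$ for $c_0=\lambda^2/(144c_1)$. Thus some admissible instance has $\mathbb E\|\nabla f(\hat x)\|^2\ge\frac94\varepsilon^2$. This completes the proof of Theorem 5.1. ∎

## G Proof of Corollary 6.1

In all three examples, an exact evaluation must poll every client. This gives $W=n^\alpha$ by subadditivity in Example 3.1, and $W=n$ in Example 3.3. In Example 3.2, each item covers $n/m$ clients and $m$ items suffice, so $W=m$.

**Upper bounds on the profile.**

*Example 3.1.* The mean over $k$ independent uniform clients has price at most $k^\alpha$ and error $L/\sqrt k$.

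*Example 3.2.* For each attribute $i$, poll $k$ independent uniform values. Let $\hat\nu_i$ be their empirical distribution, and let $\nu$ be uniform on $[m]$. The weight vector
$$a=\nu^{\otimes b}-\bigotimes_{i=1}^b(\nu-\hat\nu_i)$$
vanishes on every unpolled client. By independence,
$$\mathbb E(a-\pi)(a-\pi)^\top\preceq(km)^{-b}I .$$
So this rule has price $bk$ and error $Lk^{-b/2}$.

*Example 3.3.* Split the clients into $k\le n$ intervals of length at most $2n/k$. Sample one client uniformly from each interval $I$, and give it weight $|I|/n$. The variance of $g$ on $I$ is at most $|I|$ times the sum of its squared increments within $I$. So the variance of the estimate is at most
$$8nk^{-3}\sum_v(g_{v+1}-g_v)^2\le8L^2k^{-3}\,g^\top Mg .$$

In each example, $\mathrm{err}(C)=O(L\min\{1,C^{-\beta}\})$, and $\mathrm{err}(C)=0$ for $C\ge W$. Hence $\Lambda_p=O(W^{(1-p\beta)_+}\kappa^p)$.

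**Lower bounds on the profile.** No client can be polled at price $\frac12$. So $\mathrm{err}(\frac12)=L$ and $\Lambda_p\ge\kappa^p/2$.

A plan of price $W/2$ leaves at least half of the clients unpolled. For a vector $g$ of independent random signs, every $a\in\mathcal A(W/2)$ therefore has
$$\mathbb E_g\langle a-\pi,g\rangle^2=\|a-\pi\|^2\ge\frac1{2n}.$$
For such $g$, we have $g^\top Mg=L^{-2}$ in the first two examples and $g^\top Mg\le5n^2L^{-2}$ in the third. Thus $\mathrm{err}(W/2)=\Omega(LW^{-\beta})$, which gives $\Lambda_p=\Omega(W^{1-p\beta}\kappa^p)$. ∎
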